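# Differential Privacy of Exact Posterior Sampling in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

A draw from a Dirichlet posterior is differentially private at every sample size, provided that the prior puts pseudo-counts on each of the $d$ categories. In high dimensions these pseudo-counts overwhelm the data. The usual remedies abandon the posterior, by tempering the likelihood or adding noise. We show that changing the prior is enough.

For any log-linear model given by the convex hull of $M$ features bounded by $B$, we construct one prior with two properties. Its exact posterior satisfies $(\lambda,\lambda\rho)$-Rényi differential privacy for every order $\lambda$, on every dataset of every size. A posterior draw fits every histogram of size $N$ as well as the best member of the model, up to an error of order $\mathrm{poly}(B,\log M,\log d,1/\rho)/\sqrt N$. The exponent of $N$ is optimal even without privacy, and in the large-sample limit the posterior agrees with the Dirichlet posterior.

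In contrast, every private prior that is log-concave in the log-odds needs $\Omega(d^{1/4})$ observations on a problem where ours needs polylogarithmically many. As an application, one exact posterior draw answers $M$ linear queries from $\mathrm{poly}(\log M,\log d)$ observations.

## 1 Introduction

A Bayesian analysis of categorical data starts from a prior on the vector $p$ of category probabilities and updates it with the observed counts. A draw from the posterior is a complete model of the population, which can generate synthetic records or drive a step of Thompson sampling. It also carries the right amount of uncertainty: if $p$ comes from the prior, then the draw and $p$ are exchangeable.

One may hope that the randomness of this draw already protects the individuals in the data. Ponnoprat [Pon21] made this precise for the Dirichlet prior. A draw from $\mathrm{Dir}(x+\alpha)$ is $(\lambda,\varepsilon)$-Rényi differentially private, whatever the size of the histogram $x$, once every $\alpha_i$ is of order $\lambda/\varepsilon$.

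The price is about $d\lambda/\varepsilon$ pseudo-observations. If a record has $t$ binary attributes, then $d=2^t$, and the prior quickly outweighs any realistic dataset. The same paper finds experimentally that down-weighting the data works better than strengthening the prior. It also asks for a method that is accurate both for large samples and in high dimensions.

General private algorithms do not pay this price. They can select among $M$ candidate distributions, or answer $M$ counting queries, from $\mathrm{poly}(\log M,\log d)$ observations [BKSW19, BLR08, HR10]. Their outputs, however, are not posterior draws. Is the cost of the dimension caused by Bayes' rule, or only by the choice of prior? We show that it is caused by the prior.

### 1.1 Overview of our results

**§3 Privacy.** Proposition 1 shows that the usual private priors, which are log-concave, cannot avoid a polynomial dependence on $d$. Theorem 2 is our main result. It gives a prior, independent of the sample size, whose exact posterior is private on all datasets and whose regret is $\sqrt N$ times a polynomial in $B,\log M,\log d$ and $1/\rho$.

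**§4 Utility.** We bound the KL error of a single draw. The same prior works in the high-dimensional regime and in the large-sample regime. We also show that the $\sqrt N$ regret cannot be improved.

**§5 Application to synthetic data.** With a suitable prior, a single draw preserves exponentially many linear queries of any sufficiently large histogram.

### 1.2 Notations

We write $S_d$ for the open probability simplex, with $d\ge2$. A histogram is a vector $x\in\mathbb R^d_{\ge0}$ of size $N=\|x\|_1$, and $p^x:=\prod_z p_z^{x_z}$. We let $\mathrm{softmax}(\theta)_z=e^{\theta_z}/\sum_y e^{\theta_y}$ and $\varphi(v)=1/(1+e^{-v})$. Logarithms of vectors are taken coordinatewise. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

## 2 Background and related work

### 2.1 Privacy models

Two integer histograms are neighboring if one is obtained from the other by adding a record.

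**Definition 2.1** ([DMNS06]). A mechanism $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\mathbb P[\mathcal A(x)\in E]\le e^\varepsilon\,\mathbb P[\mathcal A(x')\in E]+\delta$ for all neighboring $x,x'$ and all events $E$.

**Definition 2.2** ([Mir17]). For $\lambda>1$, let $D_\lambda(P\|Q)=\frac1{\lambda-1}\log\mathbb E_P[(dP/dQ)^{\lambda-1}]$. A mechanism $\mathcal A$ is $(\lambda,\varepsilon)$-RDP if $D_\lambda(\mathcal A(x)\|\mathcal A(x'))\le\varepsilon$ for all neighboring $x,x'$.

Satisfying $(\lambda,\lambda\rho)$-RDP for all $\lambda>1$ is called $\rho$-zero-concentrated differential privacy [BS16]. Recall that $D_{\rm KL}\le D_\lambda$.

### 2.2 Exact posterior sampling

For a prior $\pi$ on $S_d$, the marginal likelihood and the posterior are
$$Z_\pi(x)=\int p^x\,\pi(dp),\qquad \pi_x(dp)=\frac{p^x\,\pi(dp)}{Z_\pi(x)}.$$
*Exact posterior sampling* releases one draw $Y\sim\pi_x$, with no tempering, added noise or post-processing. Dirichlet posterior sampling is the case $\pi=\mathrm{Dir}(\alpha)$.

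### 2.3 Stick-breaking

Fix $k<d$. Every $p\in S_d$ can be written in terms of $v\in\mathbb R^k$ and $\xi=(\xi_{k+1},\dots,\xi_d)$ as
$$p_y=\varphi(v_y)\prod_{t<y}(1-\varphi(v_t))\quad(y\le k),\qquad p_z=\mathrm{softmax}(\xi)_z\prod_{t\le k}(1-\varphi(v_t))\quad(z>k).\tag{1}$$
We call the first $k$ categories *sticks*. Let $x_{>k}=(x_{k+1},\dots,x_d)$, $n_0=\|x_{>k}\|_1$, and $n_y=\sum_{z\ge y}x_z$ for $1\le y\le k$. The likelihood factorizes:
$$p^x=\mathrm{softmax}(\xi)^{x_{>k}}\prod_{y\le k}\varphi(v_y)^{x_y}(1-\varphi(v_y))^{n_y-x_y}.\tag{2}$$
Under a Dirichlet prior the sticks are independent [CM69]. Under our prior they will be dependent. We will use the fact that $n_y\ge n_0$: every record outside the sticks counts as a trial for every stick.

### 2.4 Sub-Gaussian variables

The quantity $\|X\|_\psi=\inf\{s>0:\mathbb E e^{X^2/s^2}\le2\}$ is a norm. If $X$ is symmetric, then $\mathbb Ee^{tX}\le e^{t^2\|X\|_\psi^2}$ for all real $t$. If $g$ is standard Gaussian in $\mathbb R^{d'}$, then $\|g\|_2$ has $\psi$-norm at most $2\sqrt{d'}$. Hoeffding's inequality and a union bound give the following fact.

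**Lemma 1.** If $a_1,\dots,a_t\in[-B,B]^{d'}$ with $d'\le d$, then for some choice of signs,
$$\Big\|\frac1t\sum_i\pm a_i\Big\|_\infty\le\Delta(t):=B\sqrt{2\log(4d)/t}.$$

### 2.5 Related work

Posterior sampling satisfies pure differential privacy when the log-likelihood ratios are bounded [DNZ+17, WFS15]. To reach a small $\varepsilon$ one then tempers the likelihood, which gives an exponential mechanism [MT07] in place of the posterior. Another approach adds noise to the sufficient statistics [FGWC16].

The closest work uses the prior itself to obtain privacy. Minami et al. [MASN16] use strongly log-concave priors; see also [GLL22]. Geumlek, Song and Chaudhuri [GSC17] prove RDP for conjugate priors, and for generalized linear models with Gaussian priors. Ponnoprat [Pon21] gives a closed form for the Dirichlet prior. Recent work treats Gaussian processes [Mac26] and Pitman–Yor predictive sampling [MBFL26]. Zhou and Liu [ZL26] show that RDP follows whenever the log-likelihood ratio is sub-Gaussian under every posterior. The last step of our privacy proof is their argument.

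To our knowledge, no earlier prior keeps the exact posterior private at all sample sizes while learning an arbitrary finite class from polylogarithmically many observations.

Several of our tools are borrowed: logistic-normal distributions [AS80], Maurey's sparse approximation [Pis81], the entropy potential of multiplicative weights [HR10], and maximum-entropy duality [DPS07]. Our comparison of two posterior draws is in the spirit of the exchange axioms of discrete convex analysis [Mur03]. The new ingredients are the three measures in Lemma 3 and their use in Lemma 5.

## 3 Main privacy results

### 3.1 Problem formulation

We call a prior $\pi$ **$\rho$-private** if
$$D_\lambda(\pi_x\|\pi_{x'})\le\lambda\rho\,\|x-x'\|_1^2\qquad\text{for all }\lambda>1\text{ and all }x,x'\in\mathbb R^d_{\ge0}.$$
Exact posterior sampling is then $(\lambda,\lambda\rho)$-RDP at every order. As in [Pon21], nothing is assumed about the origin or the size of the data.

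Accuracy is measured against a model. Given features $f_1,\dots,f_M\in[-B,B]^d$, with $M\ge2$ and $B\ge1$, let
$$K=\mathrm{conv}\{f_1,\dots,f_M\},\qquad\mathcal P=\{\mathrm{softmax}(\theta):\theta\in K\}.$$
The *regret* of $\pi$ is
$$\mathrm{Reg}_\pi(x)=\max_{p\in\mathcal P}\log p^x-\log Z_\pi(x).$$
It bounds the log Bayes factor of any prior on $\mathcal P$ against $\pi$. The prior $\pi$ may depend on $\mathcal P$ and $\rho$, but not on $N$. It need not be supported on $\mathcal P$.

### 3.2 Log-concave priors are not enough

Pure differential privacy is out of reach for any useful prior. Comparing the empty dataset with a single record shows that $\varepsilon$-DP forces $p_z/\mathbb E_\pi p_z\in[e^{-\varepsilon},e^\varepsilon]$ almost surely.

Under RDP, the standard private priors make the log-odds $(\log(p_z/p_d))_{z<d}$ log-concave. This holds for all Dirichlet priors, and for Gaussian and conjugate priors on log-linear models. Such priors cannot learn parities from few observations.

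Identify the categories with $\{0,1\}^t$, so that $d=2^t$. Let $\mathcal X$ consist of the $d-1$ nonconstant $\pm1$-valued parity functions and their negatives. For $\chi\in\mathcal X$, put $P_\chi=(1+\chi)/d$.

**Proposition 1.** Suppose that the log-odds are log-concave under $\pi$, and that exact posterior sampling is $(2,1)$-RDP. Then there is $\chi\in\mathcal X$ such that $\mathbb E\,D_{\rm KL}(P_\chi\|Y)\ge1/2$ for every integer histogram with $1\le N\le c\,d^{1/4}$.

*Proof.* Write $\mathbb E_x$ for expectation under $\pi_x$, and $e_z$ for a single record in category $z$. For independent $p,p'\sim\pi_x$,
$$1+\mathrm{Var}_x(\log p_z)\le\mathbb E\cosh(\log p_z-\log p'_z)=\mathbb E_x[p_z]\,\mathbb E_x[1/p_z]=e^{D_2(\pi_x\|\pi_{x+e_z})}\le e.$$
Thus $\mathrm{Var}_x(\log p_z)\le2$. The chi-squared divergence between neighboring posteriors is also at most 2. By Cauchy–Schwarz, one record changes $\mathbb E_x\log p_z$ by at most 2. Jensen's inequality then gives
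$$D_{\rm KL}(\pi_x\|\pi)\le\langle x,\mathbb E_x\log p-\mathbb E_0\log p\rangle\le2N^2.$$

Let $V_\chi=\langle\chi,\log p\rangle/d$. By Parseval's identity, some $\chi\in\mathcal X$ has $\mathrm{Var}_0(V_\chi)\le2/(d-1)$. Changing its sign if necessary, we may assume $\mathbb E_0V_\chi\le0$.

The variable $V_\chi$ is linear in the log-odds, so it is log-concave. Borell's lemma [Bor74] gives $\mathbb E_0e^{c\sqrt d\,V_\chi}\le2$. By the variational formula for the KL divergence,
$$\mathbb E_xV_\chi\le\frac{2N^2+\log2}{c\sqrt d}.$$
Finally, $\frac1d\sum_z\log p_z\le-\log d$, so $D_{\rm KL}(P_\chi\|p)\ge\log2-V_\chi$. The claim follows. ∎

### 3.3 Rényi differential privacy

**Theorem 2.** For every model $\mathcal P$ as in Section 3.1 and every $\rho\in(0,1]$, there is a prior $\pi$ on $S_d$, with a positive continuous density, such that:

**(a)** $\pi$ is $\rho$-private.

**(b)** For every histogram with $N\ge1$,
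$$\mathrm{Reg}_\pi(x)\le R\sqrt N,\qquad\text{where}\quad R=C\Big(\frac{B^2\log M}{\rho}\Big)^{24}\log^8d.$$

The proof is in Appendix A. We have not tried to optimize the exponents in $R$.

**Example.** Let $P_1,\dots,P_M$ be arbitrary distributions and let $\gamma\in(0,1/2]$. Take $f_j=\log((1-\gamma)P_j+\gamma/d)$ and $B=\log(d/\gamma)$. Then $\mathrm{softmax}(f_j)\ge e^{-2\gamma}P_j$ coordinatewise. So Theorem 2 covers every finite class, at an additional loss of $2\gamma$ per record, and $R$ is only polylogarithmic in $1/\gamma$.

By discretization, this includes nonconvex models. For mixtures of $J$ product distributions on $\{0,1\}^t$, a grid with $\log M=O(Jt\log(Jt/\gamma))$ suffices. Then $R$ is polynomial in $J$ and $t$, whereas the private Dirichlet prior uses at least of order $2^t$ pseudo-observations.

**Idea of the construction.** Privacy fails if some dataset splits the posterior between two distant parameters $\theta,\theta'\in K$. The likelihood of their midpoint is at least the geometric mean of their likelihoods. However, a prior of small entropy contains the midpoint only approximately. With $n$ records, this approximation costs about $\sqrt n$ in log posterior weight. The prior must therefore reward the midpoint by an amount that grows with $n$, without knowing $n$.

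The sticks supply this reward. Each stick carries a letter $0$, $1$ or $*$, which selects one of three priors for it. Whatever the data, the marginal likelihood of $*$ exceeds the geometric mean of those of $0$ and $1$ by a factor exponential in $\sqrt n$, until $n$ reaches a fixed power of $d/\rho$. Beyond that point, Gaussian smoothing stops the approximation cost from growing.

We require the letters to spell a short approximate description of $\theta$. Distant parameters then disagree at some letter, and their midpoint may use a $*$ there. A convex potential rations the number of stars.

**Parameters.** By repeating features, assume $M=2^r$, and index the features by $\{0,1\}^r$. Let $c_0\le1/100$ be a small absolute constant and $C_0$ a large one. Put
$$\eta=c_0\sqrt\rho,\qquad\iota=\frac{\eta^3}{64rB^2}.$$
Let $m$ be the least power of two with $4\Delta(m)\le\iota$, and put
$$k=mr,\qquad\tau=\frac\eta k,\qquad b=\frac{C_0k^2}{\tau^4},\qquad\sigma_0=\frac\eta d,\qquad\sigma_1=\frac{\sigma_0}{\sqrt d}.$$
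Assume for now that $d>k$. In the construction and its analysis, the features and $K$ are restricted to the coordinates $z>k$.

**Three measures for a stick.** For $s\in\{0,1\}$ and integers $i\ge0$, define
$$U_s^i=\{\tau2^{-i}(4j+2s+1):j\in\mathbb Z\}.$$
These sets are pairwise disjoint. Let $\mu_s$ be the measure with an atom of mass $\exp(-b\,4^i\cosh u)$ at each $u\in U^i_s$, for every $i\ge 0$. Let $\mu_*(du)=\exp(-b\cosh u)\,du$.

**Admissible pairs.** Let $\nu$ be the law of the average of $2^i$ independent uniformly chosen features, where $i\ge1$ is chosen with probability $2^{-i}$. Its set of atoms $\Theta$ is countable and dense in $K$.

Split a word $w\in\{0,1,*\}^k$ into $m$ blocks of length $r$. A block without a star represents the feature that it indexes. A block containing a star is *broken* and represents the zero vector. Let $f_w$ be the average of the $m$ represented vectors, and let $\mathrm{br}(w)$ be the fraction of broken blocks. Define
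$$\Phi(\theta)=\min_a\Big\{\Big\|\theta-\sum_ja_jf_j\Big\|_\infty+\frac{\eta}{2r}D_{\rm KL}(a\|\mathrm{unif})\Big\},$$
where $a$ ranges over probability vectors on the features. A pair $(\theta,w)$ with $\theta\in\Theta$ is *admissible* if
$$\|\theta-f_w\|_\infty+B\,\mathrm{br}(w)+\Phi(\theta)\le\eta.\tag{3}$$

**The prior.** Draw $(\theta,w,u_1,\dots,u_k)$ from the normalization of the measure
$$\mathbf 1\{(\theta,w)\text{ is admissible}\}\;\nu(\theta)\prod_{y\le k}\mu_{w_y}(du_y).\tag{4}$$
Then draw $v\sim\mathcal N(u,\sigma_1^2I)$ and $\xi\sim\mathcal N(\theta,\sigma_0^2I)$ independently, and form $p$ by (1). The law of $p$ is $\pi$.

If $d\le k$, we keep the same parameters but use only $d-1$ sticks, and a single pair $(\theta,w)$ with $w=0\cdots0$ and $\nu(\theta)=1$. Only one category then lies outside the sticks, so $\theta$ has no effect on $p$.

### 3.4 Approximate differential privacy

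The standard conversion from zero-concentrated differential privacy [BS16] gives the following.

**Corollary 3.** With the prior of Theorem 2, exact posterior sampling is $\big(\rho+2\sqrt{\rho\log(1/\delta)},\,\delta\big)$-DP for every $\delta\in(0,1)$.

If neighbors are defined by replacing a record, $\rho$ becomes $4\rho$.

## 4 Utility for private normalized histograms

We measure how well a draw fits the normalized histogram $x/N$ in KL divergence. This is the loss for which the Dirichlet mechanism is an exponential mechanism [Pon21].

**Theorem 4.** Let $Y\sim\pi_x$, with $\pi$ as in Theorem 2.

**(a)** For every histogram with $N\ge1$ and every $\beta\in(0,1)$, with probability at least $1-\beta$,
$$D_{\rm KL}(x/N\,\|\,Y)\le\min_{p\in\mathcal P}D_{\rm KL}(x/N\,\|\,p)+\frac R{\sqrt N}+\frac{\log(1/\beta)}N.$$

**(b)** If $x$ counts $N\ge1$ independent draws from an arbitrary distribution $P$, then
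$$\mathbb E\,D_{\rm KL}(P\|Y)\le\min_{p\in\mathcal P}D_{\rm KL}(P\|p)+\frac R{\sqrt N}+2\rho.$$

*Proof.* The set $\{p:p^x<\beta Z_\pi(x)\}$ has posterior probability at most $\beta$. Together with Theorem 2(b), this proves (a).

For (b), let $z\sim P$ be a further record and put $x^+=x+e_z$. Since $D_{\rm KL}(\pi_{x^+}\|\pi)\ge0$, we have $\mathbb E_{x^+}\log Y^{x^+}\ge\log Z_\pi(x^+)$. Average over the $N+1$ exchangeable records and apply Theorem 2(b). For every $p\in\mathcal P$ this gives
$$\mathbb E\big[\mathbb E_{x^+}\log Y_z\big]\ge\langle P,\log p\rangle-R/\sqrt{N+1}.$$
By Theorem 2(a),
$$\mathbb E_{x^+}\log Y_z-\mathbb E_x\log Y_z=D_{\rm KL}(\pi_{x^+}\|\pi_x)+D_{\rm KL}(\pi_x\|\pi_{x^+})\le2\rho.$$
Since $z$ is independent of $x$, (b) follows. ∎

**High-dimensional data.** Apply the example of Section 3.3 to the distributions $P_\chi$, with $\rho=\gamma=0.01$. Given polylogarithmically many samples from any $P_\chi$, a posterior draw has expected KL error at most $0.05$. By Proposition 1, every private log-concave prior has error at least $1/2$ for some $\chi$ until $N$ is of order $d^{1/4}$.

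**Large datasets.** Fix $d$, and let the records be independent draws from any $P\in S_d$, whether or not $P\in\mathcal P$. The Bernstein–von Mises theorem [vdV98, Theorem 10.1] gives the same Gaussian approximation, in total variation, for all priors whose density is positive and continuous at $P$. Hence the total variation distance between $\pi_x$ and $\mathrm{Dir}(x+\alpha)$ tends to zero in probability, for any fixed $\alpha$.

The exponent of $N$ in Theorem 2(b) cannot be lowered while $R$ stays polylogarithmic. This is the familiar obstruction from convex aggregation [Tsy03].

**Proposition 5.** Take the elements of $\mathcal X$ as features, so that $B=1$ and $M=2(d-1)$. For every prior, private or not, and every integer $N$ with $C\le N\le d^2$, some histogram of size $N$ has regret at least $c\sqrt N$.

*Proof.* Fix $s=\lfloor c\sqrt N\rfloor$ distinct nonconstant parities $\chi_1,\dots,\chi_s$. By the Gilbert–Varshamov bound, there are at least $e^{s/8}$ vectors $a\in\{\pm1\}^s$ at pairwise Hamming distance at least $s/4$. Put $p_a=\mathrm{softmax}(\frac1s\sum_ja_j\chi_j)$.

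Every member of $\mathcal P$ is at least $e^{-2}/d$ in each coordinate. So on $K$, the Hessian of the log-partition function dominates $e^{-2}$ times the variance under the uniform distribution. It follows that, for distinct codewords,
$$\sum_z\sqrt{p_a(z)p_{a'}(z)}\le\exp(-1/(8e^2s)).$$
Maximum likelihood therefore recovers $a$ from $N$ samples with failure probability at most $2^s\exp(-N/(8e^2s))\le1/2$.

Consequently $\max_ap_a^x$, summed over all sequences of $N$ records, is at least $e^{s/8}/2$. The corresponding sum of $Z_\pi(x)$ is 1. Some sequence thus has regret at least $s/8-\log2$. ∎

## 5 Application to synthetic data

Records sampled from $Y$ form a synthetic dataset, with no further privacy cost. Such data are usually judged by whether they preserve a given list of linear queries. An exact posterior draw can meet this requirement without any modeling assumption on the data.

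**Theorem 6.** Let $q_1,\dots,q_M\in[-1,1]^d$ and $\gamma,\rho\in(0,1]$. There are a $\rho$-private prior and a threshold $N_0=\mathrm{poly}(\log M,\log d,1/\gamma,1/\rho)$ such that, for every histogram with $N\ge N_0$, an exact posterior draw satisfies
$$\mathbb E\max_j|\langle q_j,\,Y-x/N\rangle|\le\gamma.$$

The proof is in Appendix B. Up to the degree of the polynomial, this matches the guarantees of [BLR08, HR10].

## 6 Conclusion

Exact posterior sampling can be private and accurate in high dimensions. For every model in Section 3.1, one prior is private at all sample sizes, has regret of the optimal order in $N$ with only polylogarithmic dependence on $d$ and $M$, and recovers the Dirichlet posterior in the limit. The polynomial dependence on $d$ is a limitation of log-concave priors, and it can be removed without changing Bayes' rule.

**Limitations.** These are existence results. The exponents in $R$ are far too large for practical use, and we give no efficient sampler. If an exact posterior is not required, the exponential mechanism has much better bounds. Our privacy guarantee is stated for $\ell_1$-sensitivity, whereas [Pon21] also exploits $\ell_2$-sensitivity. The prior of Theorem 6 depends on the target accuracy. We do not know whether the factor $\log d$ can be removed from Theorem 2, or whether polylogarithmic regret is possible when competing only with a finite class.

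**Societal impact.** The privacy guarantee covers the release of $Y$ from an exact sampler. It does not automatically transfer to an approximate sampler, and repeated draws consume additional privacy budget.

## A Proof of Theorem 2

### A.1 Gaussian smoothing

Let $\ell$ be the logarithm of one of the factors in (2), based on $n$ records. Thus $\ell$ is either a softmax log-likelihood on $\mathbb R^{d'}$, or a stick log-likelihood
$$\ell(v)=a\log\varphi(v)+(n-a)\log(1-\varphi(v)),\qquad0\le a\le n,$$
in which case $d'=1$. For $\sigma\in(0,1/2]$ and standard Gaussian $g$, put $L(\theta)=\mathbb Ee^{\ell(\theta+\sigma g)}$. Let $Q_\theta$ be the law with density proportional to $\exp(\ell(\xi)-\|\xi-\theta\|_2^2/(2\sigma^2))$, and let $\hat\xi(\theta)$ be its mode.

**Lemma 2.**

1. The map $\hat\xi$ is 1-Lipschitz in $\ell_\infty$. Under $Q_\theta$, the distance $\|\xi-\hat\xi(\theta)\|_2$ is stochastically dominated by $\sigma\|g\|_2$.
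2. $L(\theta)\ge e^{\ell(\theta)}(1+n\sigma^2)^{-d'/2}$. In particular, $L(\theta)\ge e^{\ell(\theta)-\sqrt n}$ if $d'\sigma\le1$.
3. The function $-\log L$ is convex, and its second derivative in direction $h$ is at most $\min(n,d'/\sigma^2)\|h\|_\infty^2$.
4. For a stick, $(-\log L)''(\theta)\ge c\min(n,\sigma^{-2})/\cosh\theta$.

*Proof.* (1) The mode satisfies $\hat\xi-\theta=\sigma^2\nabla\ell(\hat\xi)$. Let $\hat\xi'$ be the mode for $\theta'$, let $z$ maximize $\hat\xi_z-\hat\xi'_z$, and suppose that this maximum is positive. For both kinds of $\ell$ we then have $\partial_z\ell(\hat\xi)\le\partial_z\ell(\hat\xi')$. Hence $\hat\xi_z-\hat\xi'_z\le\theta_z-\theta'_z$, and the Lipschitz property follows by symmetry.

The density of $Q_\theta$ is the $\mathcal N(\hat\xi,\sigma^2I)$ density times a log-concave function maximized at $\hat\xi$. That function is nonincreasing along rays from $\hat\xi$. The domination follows in polar coordinates.

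(2) We have $\ell(\theta+h)+\ell(\theta-h)\ge2\ell(\theta)-n\|h\|_2^2$. By the symmetry of $g$ and the AM–GM inequality, $L(\theta)\ge e^{\ell(\theta)}\mathbb Ee^{-n\sigma^2\|g\|_2^2/2}$. This is the first claim. The second uses $\log(1+t)\le\sqrt t$.

(3) Convolution preserves log-concavity [BL76]. Differentiating in two ways gives
$$-\nabla^2\log L(\theta)=\mathbb E_{Q_\theta}[-\nabla^2\ell]-\mathrm{Cov}_{Q_\theta}(\nabla\ell)=\sigma^{-2}I-\sigma^{-4}\mathrm{Cov}_{Q_\theta}(\xi).$$
The two upper bounds follow, since $-h^\top\nabla^2\ell\,h\le n\|h\|_\infty^2$ and $\|h\|_2^2\le d'\|h\|_\infty^2$.

(4) Let $\kappa=-\ell''=n\varphi(1-\varphi)$. The Brascamp–Lieb inequality [BL76] states that $\mathrm{Var}_{Q_\theta}(\xi)\le\mathbb E_{Q_\theta}[1/(\sigma^{-2}+\kappa(\xi))]$. With the last display, it gives
$$(-\log L)''(\theta)\ge\tfrac12\,\mathbb E_{Q_\theta}\min(\sigma^{-2},\kappa(\xi)).$$
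The function $\log(\varphi(1-\varphi))$ is 1-Lipschitz, and $|\xi-\hat\xi|\le1$ with probability at least $1/2$ by (1). Also $\varphi(\theta)(1-\varphi(\theta))\ge1/(4\cosh\theta)$. It therefore suffices to show that
$$\kappa(\hat\xi)\ge e^{-1}\min(n,\sigma^{-2})\,\varphi(\theta)(1-\varphi(\theta)).$$
This is immediate if $|\hat\xi-\theta|\le1$. If $\hat\xi>\theta+1$, the equation for the mode gives
$$\sigma^{-2}<a-n\varphi(\hat\xi)\le n(1-\varphi(\hat\xi)),$$
so $\kappa(\hat\xi)\ge\sigma^{-2}\varphi(\theta)$. The case $\hat\xi<\theta-1$ is symmetric. ∎

From now on, fix a histogram $x$. Let $L_0$ be the softmax factor of (2), smoothed with $\sigma_0$. Let $L_y$ be the factor of stick $y$, smoothed with $\sigma_1$. Put
$$\bar n=\min(n_0,\sigma_1^{-2}).$$
Since $d/\sigma_0^2=\sigma_1^{-2}$ and $n_y\ge n_0$, Lemma 2 gives
$$-h^\top\nabla^2\log L_0\,h\le\bar n\|h\|_\infty^2,\qquad(-\log L_y)''(u)\ge\frac{c\,\bar n}{\cosh u}.\tag{5}$$

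### A.2 The three measures

For a stick $y$ and a letter $s\in\{0,1,*\}$, let $J_y(s)=\int L_y\,d\mu_s$.

**Lemma 3.** If $C_0$ is large enough, each $\mu_s$ has total mass at most $1/3$, and the following hold for every stick $y$.

1. There is a point $\hat u_y$, the same for all three letters, such that $\|u-\hat u_y\|_\psi\le C\tau$ when $u$ has law $L_y\mu_s/J_y(s)$.
2. $J_y(0)J_y(1)\le e^{-14k(1+\sqrt{\bar n})}\,J_y(*)^2$.
3. If $N\ge1$ and $s\in\{0,1\}$, then $J_y(s)\ge e^{-11b\sqrt N}\max_{0\le t\le1}t^{x_y}(1-t)^{n_y-x_y}$.

*Proof.* Write $\mu_s=e^{-b\cosh u}\tilde\mu_s$. Then $\tilde\mu_*$ is Lebesgue measure. For $s\in\{0,1\}$, the measure $\tilde\mu_s$ gives mass $e^{-b(4^i-1)\cosh u}$ to $u\in U_s^i$.

A half-open interval of length $4\tau$ contains exactly $2^i$ points of $U_s^i$. Its $\tilde\mu_s$-mass therefore lies in $[1,2]$ for $s\in\{0,1\}$, and it equals $4\tau$ for $s=*$. Summing over such intervals, and using $\cosh u\ge1+u^2/2$ and $b\tau^2\ge1$, gives $\mu_s(\mathbb R)\le5e^{-b}\le1/3$.

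Let $G=-\log L_y+b\cosh$, so that $J_y(s)=\int e^{-G}d\tilde\mu_s$. By (5),
$$G''(u)\ge b\cosh u+c\,\bar n/\cosh u.\tag{6}$$
Let $\hat u=\hat u_y$ minimize $G$.

(1) Since $G''\ge b$, for $j\ge1$ we have
$$G(\hat u+4\tau j)-G(\hat u+4\tau)\ge8b\tau^2(j^2-1)\ge8(j^2-1).$$
Compare the interval $[\hat u+4\tau j,\hat u+4\tau(j+1))$ with $[\hat u,\hat u+4\tau)$. Their $\tilde\mu_s$-masses differ by a factor of at most 2, so the first has probability at most $2e^{-8(j^2-1)}$. The same holds to the left of $\hat u$. This proves (1). It also shows that the window $A=[\hat u-8\tau,\hat u+8\tau]$ carries at least half of each integral $J_y(s)$.

(2) Let $H=\cosh\hat u$. On $A$ we have $H/2\le\cosh\le2H$, so (6) gives $G''\ge\Lambda:=c(bH+\bar n/H)$ there.

Take $u\in U_0^i\cap A$ and $u'\in U_1^{i'}\cap A$. Put $I=\max(i,i')$ and $t=\tau2^{-I}/4$. The two points are distinct multiples of $\tau2^{-I}$, so $|u-u'|\ge4t$. Let $\bar u$ be their midpoint, and let
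$$\Psi(h)=G(\bar u+h)+G(\bar u-h).$$
This function is even and convex, with $\Psi''\ge2\Lambda$ on $[-2t,2t]$. Hence
$$G(u)+G(u')\ge\Psi(2t)\ge\Psi(t)+3\Lambda t^2.$$
By Cauchy–Schwarz, $J_y(*)\ge\int_{-t}^te^{-\Psi(h)/2}dh\ge2t\,e^{-\Psi(t)/2}$. Therefore
$$e^{-G(u)-G(u')}\le J_y(*)^2\,\frac{e^{-3\Lambda t^2}}{4t^2}.$$

Moreover $\tilde\mu_0(u)\tilde\mu_1(u')\le e^{-b(4^I-1)H/2}$, and at most $C4^I$ pairs in $A$ have a given value of $I$. Summing over the pairs,
$$\frac{J_y(0)J_y(1)}{J_y(*)^2}\le\frac C{\tau^2}\sum_{I\ge0}16^Ie^{-E_I},\qquad E_I=\frac{b(4^I-1)H}2+c\tau^24^{-I}\Big(bH+\frac{\bar n}H\Big).$$
Considering $I=0$ and $I\ge1$ separately, and then using AM–GM, we find
$$E_I\ge c\tau^2\Big(b4^IH+\frac{\bar n}{4^IH}\Big)\ge c\tau^2\big(b4^I+\sqrt{b\bar n}\big).$$
Now $\tau^2b=C_0k^2/\tau^2$ and $\tau^2\sqrt b=\sqrt{C_0}\,k$. So (2) holds when $C_0$ is large enough.

(3) Let $\ell$ be the log-likelihood of the stick. Let $\hat t$ attain the maximum in the statement, and define $\tilde u$ by
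$$\varphi(\tilde u)=\Big(1-\frac1{2\sqrt N}\Big)\hat t+\frac1{4\sqrt N}.$$
Then $\ell(\tilde u)\ge\sup\ell-\sqrt N$ and $\cosh\tilde u\le4\sqrt N$. Choose $i\ge0$ with $\sqrt N\le4^i\cosh\tilde u\le4\sqrt N$. Choose $u\in U_s^i$ within $4\tau2^{-i}$ of $\tilde u$, on the side where $\ell'(\tilde u)(u-\tilde u)\ge0$.

Between these two points, $-\ell''\le N/\cosh\tilde u$. Thus
$$\ell(u)\ge\ell(\tilde u)-\frac{8\tau^2N}{4^i\cosh\tilde u}\ge\ell(\tilde u)-\sqrt N.$$
Finally, $\mu_s(u)\ge e^{-8b\sqrt N}$, and $L_y(u)\ge e^{\ell(u)-\sqrt N}$ by Lemma 2(2). The atom at $u$ alone gives the bound. ∎

### A.3 Rounding

**Lemma 4.** For every $\theta\in K$ there is $\tilde\theta\in\Theta$ such that
$$\|\tilde\theta-\theta\|_\infty\le\iota,\qquad\nu(\tilde\theta)L_0(\tilde\theta)\ge e^{-5k(1+\sqrt{\bar n})}L_0(\theta).$$
Moreover, every point of $\Theta$ forms an admissible pair with some word that has no stars.

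*Proof.* Given a list of $2t$ features, pair them up and apply Lemma 1 to the half-differences. This splits the list into two halves whose averages differ from the original average by $\pm h$, where $\|h\|_\infty\le\Delta(t)$. Repeated halving down to length $t$ therefore moves the average by at most $\sum_{i\ge0}\Delta(2^it)\le4\Delta(t)$.

Let $t$ be the least power of two with $t\ge\max(m,\sqrt{\bar n})$. Suppose first that $\theta\in\Theta$. Write it as the average of a list whose length is a power of two and at least $t$. Halve this list down to length $t$, always keeping a half whose displacement has nonnegative inner product with $\nabla\log L_0(\theta)$.

The resulting average $\tilde\theta$ is within $4\Delta(t)\le\iota$ of $\theta$. By (5) and $m\ge32B^2\log(4d)$,
$$\log L_0(\theta)-\log L_0(\tilde\theta)\le8\bar n\,\Delta(t)^2\le m\sqrt{\bar n}.$$
Also $\nu(\tilde\theta)\ge2^{-rt}/t\ge e^{-2rt}\ge e^{-4k(1+\sqrt{\bar n})}$. This proves the first claim for $\theta\in\Theta$. It extends to $K$ by continuity, since there are only finitely many lists of length $t$.

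For the second claim, halve down to length $m$. The resulting list defines a word $w$ without stars, with $\|\theta-f_w\|_\infty\le\iota\le\eta/2$. On $K$ we have $\Phi\le\frac\eta{2r}\log M\le\eta/2$, so (3) holds. ∎

### A.4 The posterior cannot split

By (2) and (4), the posterior probability of an admissible pair is $W(\theta,w)/W_{\rm tot}$, where
$$W(\theta,w)=\nu(\theta)L_0(\theta)\prod_{y\le k}J_y(w_y)$$
and $W_{\rm tot}$ is the sum of $W$ over all admissible pairs.

**Lemma 5.** If $(\theta,w)$ and $(\theta',w')$ are independent posterior draws, then $\|\theta-\theta'\|_\infty>2\eta$ with probability at most $e^{-k}$.

*Proof.* Fix two admissible pairs with $\|\theta-\theta'\|_\infty>2\eta$, and let $\bar\theta=(\theta+\theta')/2$. We construct two admissible pairs whose weights have a much larger product.

*Step 1: the potential drops at the midpoint.* Let $a,a'$ attain the minima defining $\Phi(\theta)$ and $\Phi(\theta')$. Both minima are at most $\eta/2$. Hence $\|\sum_j(a_j-a'_j)f_j\|_\infty\ge\eta$, and so $\|a-a'\|_1\ge\eta/B$.

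By Pinsker's inequality, $D_{\rm KL}(\cdot\|\mathrm{unif})$ at $(a+a')/2$ is smaller than the average of its values at $a$ and $a'$ by at least $\|a-a'\|_1^2/8$. Thus
$$\Phi(\bar\theta)\le\frac{\Phi(\theta)+\Phi(\theta')}2-4\iota.\tag{7}$$

*Step 2: the words conflict.* Suppose that $w$ and $w'$ agree on every block that is unbroken in both. Then $\|f_w-f_{w'}\|_\infty\le B(\mathrm{br}(w)+\mathrm{br}(w'))$, and (3) gives $\|\theta-\theta'\|_\infty\le2\eta$. This is a contradiction. So some position $y^*$ has $\{w_{y^*},w'_{y^*}\}=\{0,1\}$.

*Step 3: exchange.* To each block, attach the vector that it represents, with one extra coordinate equal to $B$ if the block is broken and 0 otherwise. Apply Lemma 1 to the $m$ half-differences between corresponding blocks of $w$ and $w'$. Swap the blocks that receive a minus sign.

For each of the two resulting words, the vector $(f_\cdot,\,B\,\mathrm{br}(\cdot))$ is within $\Delta(m)$ in $\ell_\infty$ of the average of its values at $w$ and $w'$. Now replace letter $y^*$ by a star in both words, and call the results $\tilde w$ and $\tilde w'$. This changes each coordinate by at most $B/m\le\Delta(m)$.

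Let $\tilde\theta$ be the point given by Lemma 4 for $\bar\theta$. Use (7), the fact that $\Phi$ is 1-Lipschitz, and the average of (3) over the two original pairs. For both $(\tilde\theta,\tilde w)$ and $(\tilde\theta,\tilde w')$, the left side of (3) is then at most
$$\eta-4\iota+2\|\tilde\theta-\bar\theta\|_\infty+4\Delta(m)\le\eta-\iota.$$
Both new pairs are therefore admissible.

*Step 4: compare weights.* Swapping blocks preserves $J_y(w_y)J_y(w'_y)$ at every position. At $y^*$, the product $J_{y^*}(0)J_{y^*}(1)$ is replaced by $J_{y^*}(*)^2$. Also $L_0(\theta)L_0(\theta')\le L_0(\bar\theta)^2$ by log-concavity. Lemmas 3(2) and 4 now give
$$W(\theta,w)W(\theta',w')\le\nu(\theta)\nu(\theta')\,e^{(10k-14k)(1+\sqrt{\bar n})}\,W(\tilde\theta,\tilde w)W(\tilde\theta,\tilde w')\le\nu(\theta)\nu(\theta')\,e^{-4k}\,W_{\rm tot}^2.$$
Sum this over all distant pairs. Since $\nu$ is a probability measure and there are $9^k$ pairs of words, the total probability is at most $9^ke^{-4k}\le e^{-k}$. ∎

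### A.5 Completing the proof

The arguments below also cover the case $d\le k$. There $\theta$ is fixed and $L_0\equiv1$, so Lemmas 4 and 5 are not needed.

**Density.** The coordinates $(v,\ \xi\text{ modulo constants})$ parametrize $S_d$ diffeomorphically. In these coordinates, $\pi$ is the convolution of a probability measure with a nondegenerate Gaussian. Its density is therefore positive and continuous.

**Privacy.** Let $Y,Y'$ be independent posterior draws, together with their latent variables. By (1),
$$\|\log Y-\log Y'\|_\infty\le\sum_y|v_y-v'_y|+2\|\xi-\xi'\|_\infty.$$
We bound the $\psi$-norm of each term. A bound that holds uniformly for the conditional laws also holds unconditionally.

We always have $\|\theta-\theta'\|_\infty\le2B$, and $k\ge B^2/\eta^2$. So Lemma 5 gives
$$\mathbb E\exp\big(\|\theta-\theta'\|_\infty^2/(16\eta^2)\big)\le e^{1/4}+e^{-3k/4}\le2.$$
Given $\theta$, the posterior law of $\xi$ is $Q_\theta$. By Lemma 2(1), the $\psi$-norm of $\|\xi-\xi'\|_\infty$ is thus at most $4\eta+4\sigma_0\sqrt d\le8\eta$.

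Given $w$, the posterior law of $u_y$ is the one in Lemma 3(1), whose center $\hat u_y$ does not depend on $w$. By that lemma and Lemma 2(1), $\|v_y-v'_y\|_\psi\le C(\tau+\sigma_1)$. There are at most $\min(k,d)$ sticks, so together they contribute at most $C\eta$.

Hence $\|\log Y-\log Y'\|_\infty$ has $\psi$-norm at most $C_1\eta$, for an absolute constant $C_1$ that does not depend on $c_0$.

Now let $V=\langle x-x',\log Y\rangle$ with $Y\sim\pi_x$, and put $s=C_1\eta\|x-x'\|_1$. Jensen's inequality with an independent copy of $V$ gives $\mathbb Ee^{t(V-\mathbb EV)}\le e^{t^2s^2}$ for all real $t$. Since $d\pi_x/d\pi_{x'}=e^V\,\mathbb Ee^{-V}$, we obtain, as in [ZL26],
$$D_\lambda(\pi_x\|\pi_{x'})=\log\mathbb Ee^{-(V-\mathbb EV)}+\frac{\log\mathbb Ee^{(\lambda-1)(V-\mathbb EV)}}{\lambda-1}\le\lambda s^2.$$
Taking $c_0\le1/C_1$ proves (a).

**Regret.** By Lemma 3, the measure (4) has total mass at most 1. Hence $Z_\pi(x)\ge W_{\rm tot}$. For any $\theta\in K$, take $\tilde\theta$ and an admissible word without stars from Lemma 4. By Lemma 3(3),
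$$Z_\pi(x)\ge e^{-(10k+11kb)\sqrt N}\,\max_{\theta\in K}L_0(\theta)\,\prod_y\max_{0\le t\le1}t^{x_y}(1-t)^{n_y-x_y}.\tag{8}$$
Lemma 2(2) gives $L_0(\theta)\ge e^{-\sqrt N}\mathrm{softmax}(\theta)^{x_{>k}}$. Comparing (8) with the factorization (2) of any $p\in\mathcal P$, we conclude that
$$\mathrm{Reg}_\pi(x)\le(1+10k+11kb)\sqrt N.$$
Finally, $kb=C_0k^7/\eta^4\le C_0k^8$ and $k\le C(B^2\log M/\rho)^3\log d$. This proves (b). ∎

## B Proof of Theorem 6

Apply Theorem 2 to the $2M$ features $\pm Bq_j$, with $B=(1+\log d)/\gamma$ and with $\rho$ replaced by $\min(\rho,\gamma^2)$. We prove that the error is at most $6\gamma$ when $\sqrt N\ge2R/\gamma^2$. Rescaling $\gamma$ then gives the theorem.

Let $\bar x$ and $\bar Y$ be obtained from $x/N$ and $Y$ by merging all the categories outside the sticks. If $n_0=0$, omit all terms involving those categories below. Otherwise, put $\hat x=x_{>k}/n_0$ and $F=-\frac1{n_0}\log L_0$. Then
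$$|\langle q_j,Y-x/N\rangle|\le\|\bar Y-\bar x\|_1+\frac{n_0}N|\langle q_j,\mathrm{softmax}(\xi)-\hat x\rangle|,\tag{9}$$
where $q_j$ is restricted to the categories outside the sticks in the last term.

**The draw nearly maximizes the likelihood.** With $\xi$ integrated out, the likelihood of $(v,\theta)$ is $\bar Y^{N\bar x}L_0(\theta)$. The posterior mean of its logarithm is at least $\log Z_\pi(x)$, by nonnegativity of the KL divergence. The product over sticks in (8) equals $\bar x^{N\bar x}$. Writing $\mathrm{gap}(\theta)=F(\theta)-\min_KF$, we deduce from (8) that
$$\mathbb E\,D_{\rm KL}(\bar x\|\bar Y)+\frac{n_0}N\,\mathbb E\,\mathrm{gap}(\theta)\le\frac R{\sqrt N}\le\frac{\gamma^2}2.\tag{10}$$
In particular, $\mathbb E\|\bar Y-\bar x\|_1\le\gamma$ by Pinsker's inequality.

**A near-maximizer matches the queries.** The function $F$ is nonnegative. By Lemma 2 it is convex, its second derivative in direction $h$ is at most $\|h\|_\infty^2$, and $F(0)\le1+\log d$. Convexity gives
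$$-\langle\nabla F(\theta),\theta\rangle\le F(0)-F(\theta)\le1+\log d.$$
For a feature $f=\pm Bq_j$ and $t=\gamma/B\le1$, the point $\theta+t(f-\theta)$ lies in $K$. Therefore
$$-\mathrm{gap}(\theta)\le t\langle\nabla F(\theta),f-\theta\rangle+2t^2B^2.$$
Combining the last two inequalities and dividing by $tB$,
$$\max_j|\langle q_j,\nabla F(\theta)\rangle|\le3\gamma+\mathrm{gap}(\theta)/\gamma.\tag{11}$$

Under the posterior, $\nabla F(\theta)=\mathbb E[\mathrm{softmax}(\xi)\mid\theta]-\hat x$. The softmax map is 1-Lipschitz from $\ell_\infty$ to $\ell_1$. By Lemma 2(1), the expected $\ell_1$ distance of $\mathrm{softmax}(\xi)$ from its conditional mean is therefore at most $2\sigma_0\sqrt d\le\gamma$.

Substituting this bound, (10) and (11) into (9) gives
$$\mathbb E\max_j|\langle q_j,Y-x/N\rangle|\le\gamma+\gamma+3\gamma+\gamma/2\le6\gamma.\qquad∎$$
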